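# A Short Proof of Manifold Generalization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Hsieh and He (2026) study a diffusion model trained coarsely on $N$ samples from a $k$-dimensional $C^\beta$ manifold. They show that it recovers the manifold at the rate $\tilde O(N^{-\beta/k})$, and that its output is close to a law covering the data at scale $\tilde O(N^{-\beta/(4k)})$. We give a short proof of this theorem. The main observation is that, when the samples form an $h$-net, the difference between the learned and the true distance potentials vanishes within $6h$ of every point of its domain. Taylor's theorem then gives the rate. The proof uses no charts, no regularity theory for the learned manifold and no local polynomial estimation. It also removes the small-noise optimization hypothesis and improves the coverage scale to $\tilde O(N^{-(\beta-1)/k})$.

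## 1 Introduction

A diffusion model that fits the empirical score exactly returns its training set, yet less precise models produce new samples. Shen, Hsieh and He (2026), henceforth SHH, explain this for data on a $k$-dimensional $C^\beta$ submanifold $\mathcal M\subset\mathbb R^D$. They take the small-noise score to be $-\nabla\eta/t$, where the potential $\eta$ vanishes at the samples and solves the same eikonal equation as $\eta^\star=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$. Most of their proof goes into showing that the zero set of $\eta$ is a regular manifold, and then comparing it with $\mathcal M$ in charts. This raises a question:

> *Can $\eta$ be compared with $\eta^\star$ **directly**, without studying its zero set?*

**The coverage criterion.** A law covers $\mu_{\rm data}$ at scale $\delta$ if every slightly thickened geodesic ball of radius $\delta$ receives a fixed fraction of its $\mu_{\rm data}$-mass (Definition 8). The empirical measure fails this test below the scale $N^{-1/k}$.

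**Theorem 1 (Main; informal).** *Under the hypotheses of SHH, with high probability the output of the sampler is within $\tilde O(N^{-1})$, in squared Hellinger distance, of a law that covers $\mu_{\rm data}$ at every scale $\delta\ge\delta_N$, where*
$$\delta_N=\tilde O\big(N^{-(\beta-1)/k}\big).$$
*In particular, this law covers $\mu_{\rm data}$ at the scale $\tilde O(N^{-\beta/(4k)})$.*

SHH make their main theorem precise through three results: a large-noise reduction, Hausdorff and projection recovery, and coverage. We prove all three and collect them in Theorem 10.

**Intuition and technical highlights.** Two flat discs of dimension $D-k$ pass through each sample $y$.

1. **On the normal disc of $\mathcal M$** we have $\eta\le\frac12\|x-y\|^2=\eta^\star$.
2. **On the disc along the range of $\nabla^2\eta(y)$** we have $\eta=\frac12\|x-y\|^2\ge\eta^\star$.

Both discs lie in the Voronoi cell of $y$, which is thin when the samples form an $h$-net. Hence the zeros of $\eta-\eta^\star$ are $O(h)$-dense in an open subset of $\mathbb R^D$. A $C^\beta$ function with such zeros is $O(h^\beta)$, and its gradient is $O(h^{\beta-1})$.

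**Our approach.** This observation replaces the following steps of SHH:

- the Morse–Bott, retraction and medial-axis analysis of the zero set;
- the construction of graph charts and the bounds on their derivatives;
- the passage from score matching to principal manifolds, and then to local polynomial estimation;
- a second pass through the argument, which gains one derivative from the theorem of Poly and Raby (1984);
- the conversion of a Hausdorff bound into a projection bound.

For coverage we differentiate the nearest-point projection along the flow and apply the coarea formula. For large noise we keep the plan of SHH and shorten its kernel estimate.

### Literature Review

**Manifold estimation and scattered zeros.** The rate $\tilde O(N^{-\beta/k})$ is due to Aamari and Levrard (2019). SHH rely on their results, and we do not. That dense zeros force a smooth function to be small is classical; see Narcowich, Ward and Wendland (2005). We prove the case we need by the norming-set argument of Jetter, Stöckler and Ward (1999).

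The thinness of Voronoi cells goes back to Amenta and Bern (1999). The straightness of eikonal characteristics is also classical, and Bellettini, Masala and Novaga (2007) relate smooth solutions of the equation to squared distances. Our contribution is the sign comparison that connects these facts.

**Geometry and memorization in diffusion models.** The model, the coverage criterion and the split into two noise regimes are those of SHH. Permenter and Yuan (2024) analyze denoising as approximate projection. Alieva et al. (2026) prove support recovery when the error relative to the population score is controlled. Parametric rates for Gaussian-smoothed empirical measures appear in Goldfeld et al. (2020).

The result nearest to our Theorem 3 is reported by Chen and Slepčev (2026) from joint work with Ullrich. Every $C^2$ minimizer of their projection energy has Hausdorff error $O(h^2)$, so there too geometric constraints and interpolation force recovery. That statement does not give the rate $h^\beta$ or coverage.

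## 2 Preliminaries and problem setup

**Embedded manifolds.** Let $\beta\ge2$ be an integer and $1\le k<D$. Throughout, $\mathcal M\subset\mathbb R^D$ is a compact connected $k$-dimensional $C^\beta$ submanifold without boundary, with Euclidean diameter $\Delta$ and reach at least $\zeta>0$. We write $T_y$ for its tangent space at $y$, $d_{\mathcal M}$ for geodesic distance and $B^{\mathcal M}_r(y)$ for a closed geodesic ball. Open Euclidean balls are written $B(y,r)$.

**Distances between sets and subspaces.** Hausdorff distance is $d_{\mathcal H}$, and $P_V$ is the orthogonal projection onto $V$. Subspaces $V,W$ of equal dimension, with largest principal angle $\theta$, satisfy
$$\|P_{W^\perp}P_V\|=\|P_{V^\perp}P_W\|=\|P_V-P_W\|=\sin\theta. \tag{1}$$

**Reach and projection.** Put $d=\operatorname{dist}(\cdot,\mathcal M)$, $\eta^\star=d^2/2$ and $\mathcal T_r=\{d<r\}$. Let $\pi:\mathcal T_\zeta\to\mathcal M$ be the nearest-point projection. We use three standard facts, in which $p,q\in\mathcal M$.

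- **(R1)** If $n\perp T_p$, then $|\langle n,q-p\rangle|\le\|n\|\,\|q-p\|^2/(2\zeta)$. In particular, $\pi(p+n)=p$ when $\|n\|<\zeta$ (Federer, 1959, Theorem 4.18).
- **(R2)** On $\mathcal T_{\zeta/2}$ we have $\nabla\eta^\star(x)=x-\pi(x)\perp T_{\pi(x)}$, and $\pi$ is $2$-Lipschitz (Federer, 1959, Theorem 4.8) and $C^1$ (Leobacher and Steinicke, 2021).
- **(R3)** The largest principal angle between $T_p$ and $T_q$ satisfies $\sin(\theta/2)\le\|p-q\|/(2\zeta)$ (Boissonnat, Lieutier and Wintraecken, 2019). Hence $\|P_{T_p}-P_{T_q}\|\le\|p-q\|/\zeta$.

**Distributions on $\mathcal M$.** The law $\mu_{\rm data}$ has a density with respect to the volume of $\mathcal M$, with values in $[p_{\min},p_{\max}]\subset(0,\infty)$. By compactness, there are $c_1,c_2>0$ depending on $\mathcal M$ such that
$$c_1\min(r,1)^k\le\operatorname{vol}B^{\mathcal M}_r(y)\le c_2\min(r,1)^k\qquad(y\in\mathcal M,\ r>0). \tag{2}$$
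The sample $Y=\{y_1,\dots,y_N\}$ is i.i.d. from $\mu_{\rm data}$, with empirical measure $\mu_{\rm emp}$. It is an *$h$-net* if every point of $\mathcal M$ is within Euclidean distance $h$ of $Y$. The notation $\tilde O$ hides powers of $\log N$ and factors independent of $N$.

## 3 Fast Coverage via Dense Zeros

### 3.1 Diffusion setup

Let $\mu_t=\mu_{\rm data}*\mathcal N(0,tI)$ and $\nu_t=\mu_{\rm emp}*\mathcal N(0,tI)$, identified with their densities. The denoising score matching loss is
$$\mathrm{DSM}_t(s)=\mathbb E_{y\sim\mu_{\rm emp},\ x\sim\mathcal N(y,tI)}\big\|s(x,t)+(x-y)/t\big\|^2.$$
Fix $0<\tau<t_0<t_1$ with $t_0=\zeta/4$. Given a learned score $\hat s$, the sampler runs backward in time:
$$dX_t=-\hat s(X_t,t)\,dt+d\bar W_t\quad(t:t_1\searrow t_0),\qquad dX_t=-\tfrac12\hat s(X_t,t)\,dt\quad(t:t_0\searrow\tau).$$

We make explicit two conventions implicit in the proof of SHH. First, the sampler starts from $X_{t_1}\sim\nu_{t_1}$. Second, it is well defined: the SDE is well posed in law, and the ODE has a measurable flow map $\Phi:X_{t_0}\mapsto X_\tau$.

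The law of $X_\tau$ is $\mu_{\rm DM}$. The *population surrogate* is $\hat\mu=\Phi_\#\mu_{t_0}$.

### 3.2 Large-noise reduction

**Assumption 1 (Large-noise training).** $\displaystyle\int_{t_0}^{t_1}\Big(\mathrm{DSM}_t(\hat s)-\inf_s\mathrm{DSM}_t(s)\Big)dt\le\varepsilon_{\rm LN}$, where the infimum is over measurable vector fields.

**Theorem 2 (Large-noise reduction).** *Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $a>0$. Under Assumption 1, with probability at least $1-N^{-a}$,*
$$H^2(\hat\mu,\mu_{\rm DM})\le4e^{\Delta^2/t_0}\,\frac{1+2a\log N}{N}+\varepsilon_{\rm LN}.$$

The proof is in Appendix A.

### 3.3 Small-noise scores as projection maps

**Function class specifications.** Let $\mathbb U=\bigcup_{y\in Y}B(y,\zeta/2)$, a subset of $\mathcal T_{\zeta/2}$. Call $\eta\in C^\beta(\mathbb U)$ *admissible* if it satisfies:

- **(Eikonal)** $\|\nabla\eta\|^2=2\eta$ on $\mathbb U$;
- **(Anchoring)** $\eta(y)=0$ for $y\in Y$;
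- **(Rank)** $\operatorname{rank}\nabla^2\eta(y)=D-k$ for $y\in Y$;
- **(Smoothness)** $\|\nabla^\beta\eta\|_{\rm op}\le L$ on $\mathbb U$.

**Assumption 2 (Small-noise class).** The potential $\eta^\star$ is admissible. For each $t\in(\tau,t_0]$ there is an admissible $\eta_t$ with $\hat s(\cdot,t)=-\nabla\eta_t/t$ on $\mathbb U$.

**Remark.** The hypotheses of SHH imply Assumption 2, with $L=L_\beta$. They also impose a boundary condition, an angle condition, bounds on lower derivatives and near-optimality for a local DSM loss. We use none of these.

**Theorem 3 (Hausdorff recovery and projection accuracy).** *There are $C=C(D,\beta)$ and $h_0=h_0(D,\beta,\zeta,L)\in(0,\zeta/8)$ with the following property. If $Y$ is an $h$-net with $h\le h_0$, and $\eta$ and $\eta^\star$ are admissible, then*
$$\sup_{\mathbb U}\|\nabla\eta-\nabla\eta^\star\|\le CLh^{\beta-1},\qquad d_{\mathcal H}\big(\{x\in\mathbb U:\nabla\eta(x)=0\},\,\mathcal M\big)\le\frac{4CL}{\zeta}\,h^\beta.$$

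This deterministic statement rests on three lemmas. They and the theorem are proved in Appendix B. For admissible $\eta$, write
$$\rho=\sqrt{2\eta}=\|\nabla\eta\|,\qquad V_y=\operatorname{range}\nabla^2\eta(y)\quad(y\in Y).$$

**Lemma 4 (Straight rays).** *Let $\eta$ be admissible.*

*(a) The function $\rho$ is $1$-Lipschitz on every segment in $\mathbb U$. In particular, $\rho\le\operatorname{dist}(\cdot,Y)$ on $\mathbb U$.*

*(b) If $s\ge-1$ and the segment from $x$ to $x'=x+s\nabla\eta(x)$ lies in $\mathbb U$, then $\nabla\eta(x')=(1+s)\nabla\eta(x)$.*

*(c) If $y\in Y$, $v\in V_y$ and $\|v\|<\zeta/2$, then $\rho(y+v)=\|v\|$.*

**Lemma 5 (Dense zeros).** *If $Y$ is an $h$-net and $\eta$ is admissible, then every $x\in\mathbb U$ is within $6h$ of a zero of $\eta-\eta^\star$.*

**Lemma 6 (Dense zeros force smallness).** *There is $K=K(D,\beta)$ with the following property. Let $B\subset\mathbb R^D$ be an open ball of radius greater than $K\ell$, and let $f\in C^\beta(B)$ satisfy $\|\nabla^\beta f\|_{\rm op}\le\Lambda$. If every closed ball of radius $\ell$ inside $B$ contains a zero of $f$, then on $B$*
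$$|f|\le3\Lambda(K\ell)^\beta,\qquad\|\nabla f\|\le K\Lambda(K\ell)^{\beta-1}.$$

### 3.4 From projection accuracy to coverage

Under Assumption 2, $x+t\hat s(x,t)-\pi(x)=\nabla\eta^\star(x)-\nabla\eta_t(x)$ on $\mathbb U$. For small $h$, Theorem 3 therefore supplies a bound
$$\|x+t\hat s(x,t)-\pi(x)\|\le\varepsilon\le\zeta/4\qquad(x\in\mathcal T_{\zeta/4},\ \tau<t\le t_0). \tag{3}$$
This subsection uses nothing else about $\hat s$. Its proofs are in Appendix C.

**Lemma 7 (Normal and tangential drifts).** *Under (3), $\Phi$ maps $\mathcal T_{\zeta/4}$ into itself, and every $x\in\mathcal T_{\zeta/4}$ satisfies*
$$d(\Phi(x))\le\varepsilon+\tfrac\zeta4\sqrt{\tau/t_0},\qquad d_{\mathcal M}\big(\pi(x),\pi(\Phi(x))\big)\le\varepsilon\log(t_0/\tau).$$

**Definition 8 (Covering; SHH).** Let
$$B^{\mathcal M}_{\delta,\alpha}(y)=\{x\in\mathcal T_\zeta:\ d(x)\le\alpha,\ \pi(x)\in B^{\mathcal M}_\delta(y)\}.$$
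A law $\mu$ *$(\alpha,\delta,c)$-covers* $\mu_{\rm data}$ if $\mu(B^{\mathcal M}_{\delta,\alpha}(y))\ge c\,\mu_{\rm data}(B^{\mathcal M}_\delta(y))$ for all $y\in\mathcal M$.

**Theorem 9 (Coverage of the surrogate).** *Under (3), $\hat\mu$ $(\alpha,\delta,c)$-covers $\mu_{\rm data}$ whenever*
$$\alpha\ge\varepsilon+\tfrac\zeta4\sqrt{\tau/t_0},\qquad\delta\ge2\varepsilon\log(t_0/\tau).$$
*Here, with $\omega_m$ the volume of the unit ball of $\mathbb R^m$,*
$$c=\frac{c_1\,\omega_{D-k}\,(\zeta/4)^{D-k}}{4^k\,c_2\,p_{\max}\,(2\pi t_0)^{D/2}}\;e^{-(\Delta+\zeta)^2/(2t_0)}.$$

SHH choose the cutoff $\tau=t_0\varepsilon^3$. For any $\varepsilon\in(0,1)$ satisfying (3), this choice gives the thresholds $\alpha=O(\varepsilon)$ and $\delta=6\varepsilon\log(1/\varepsilon)$.

**Theorem 10 (Main; formal).** *Suppose Assumptions 1 and 2 hold, and fix $a>0$. For all sufficiently large $N$, each of the following has probability at least $1-N^{-a}$.*

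*(i) $H^2(\hat\mu,\mu_{\rm DM})=O(a\log N/N)+\varepsilon_{\rm LN}$.*

*(ii) For all $t\in(\tau,t_0]$,*
$$d_{\mathcal H}\big(\{x\in\mathbb U:\hat s(x,t)=0\},\mathcal M\big)=\tilde O(N^{-\beta/k}),$$
*and (3) holds with $\varepsilon=\tilde O(N^{-(\beta-1)/k})$. For $\tau=t_0\varepsilon^3$, the law $\hat\mu$ $(\alpha,\delta,c)$-covers $\mu_{\rm data}$ for all $\alpha,\delta\ge\delta_N$, where $\delta_N=\tilde O(N^{-(\beta-1)/k})$ and $c$ is the constant of Theorem 9.*

**Remark (Comparison with SHH).** Theorem 1 is the case $\varepsilon_{\rm LN}=\tilde O(N^{-1})$, as it is for SHH. Taking $a=\beta/k$ gives the probability in their recovery theorem. Factors involving $L$, $p_{\min}$ and $c_1$ are at most $\log N$ for large $N$, so they can be absorbed in the polylogarithm.

Their rates are $\tilde O(N^{-\beta/(2k)})$ for $\varepsilon$ and $\alpha$, and $\tilde O(N^{-\beta/(4k)})$ for $\delta$. All three follow because $\beta-1\ge\beta/2$. The constant $c$ depends on neither $N$ nor $L$.

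Their projection bound is printed without the term $x$ in (3). This is a misprint, since $\hat s$ vanishes at the samples, and their coverage argument uses the form (3).

## 4 Conclusion

In the model of SHH, recovery of the manifold is a property of the function class. Every admissible potential agrees with $\eta^\star$ on an $O(h)$-dense set, however it was trained, and smoothness turns this agreement into the rate $h^\beta$.

**Open directions.**

1. **Approximate constraints.** Lemma 4 uses the eikonal equation and the anchoring exactly. A trained network would satisfy them only approximately.
2. **Computation.** The proof gives no efficient way to find an admissible potential.

# Appendix

## A Proof of Theorem 2

**Step 1: the SDE stage.** Condition on $Y$ and $\hat s$, and let $\lambda$ be the law of $X_{t_0}$. The score $\nabla\log\nu_t(x)$ is the conditional mean of $-(x-y)/t$ given $x$. Hence the integrand in Assumption 1 equals $\|\hat s(\cdot,t)-\nabla\log\nu_t\|^2_{L^2(\nu_t)}$ (Vincent, 2011). The reverse SDE driven by this exact score has marginals $\nu_t$ (Anderson, 1982).

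We use Girsanov's inequality. Two well-posed SDEs with unit noise, a common initial law and drifts $b,b'$ have path laws satisfying $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})\le\frac12\mathbb E_b\int\|b-b'\|^2dt$. (See Chen et al., 2023, Section 5, for the localization that avoids Novikov's condition.) Passing to the marginals at $t_0$ gives
$$H^2(\nu_{t_0},\lambda)\le\mathrm{KL}(\nu_{t_0}\|\lambda)\le\varepsilon_{\rm LN}/2.$$

**Step 2: smoothing.** Define the Hilbert norm $\|g\|_*^2=\int g^2/\mu_{t_0}$ and put $F=\|\nu_{t_0}-\mu_{t_0}\|_*$. Then $H(\mu_{t_0},\nu_{t_0})\le F$.

Let $\varphi_y$ be the density of $\mathcal N(y,t_0I)$. For $y\in\mathcal M$, Jensen's inequality and a Gaussian integral give
$$\|\varphi_y\|_*^2\le\iint\frac{\varphi_y^2}{\varphi_z}\,dx\,\mu_{\rm data}(dz)=\int e^{\|y-z\|^2/t_0}\,\mu_{\rm data}(dz)\le\Gamma:=e^{\Delta^2/t_0}.$$
The density $\nu_{t_0}$ is the average of the independent vectors $\varphi_{y_i}$, each of mean $\mu_{t_0}$. Thus $\mathbb EF^2\le\Gamma/N$.

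Changing one sample changes $F$ by at most $2\sqrt\Gamma/N$. McDiarmid's (1989) inequality therefore gives $\mathbb P(F>\mathbb EF+r)\le e^{-Nr^2/(2\Gamma)}$. So, with probability at least $1-N^{-a}$,
$$F\le\sqrt{\Gamma/N}\,\big(1+\sqrt{2a\log N}\big).$$

**Step 3: conclusion.** We have $\mu_{\rm DM}=\Phi_\#\lambda$, and pushforwards do not increase $H$. Therefore
$$H^2(\hat\mu,\mu_{\rm DM})\le H^2(\mu_{t_0},\lambda)\le2F^2+\varepsilon_{\rm LN},$$
which gives the claim. ∎

## B Proof of Theorem 3

### B.1 Proof of Lemma 4

(a) For $\sigma>0$, the gradient of $\sqrt{2\eta+\sigma}$ has norm at most $1$. Letting $\sigma\to0$ gives the Lipschitz bound. The segment from $x\in\mathbb U$ to a nearest sample $y$ lies in $B(y,\zeta/2)$, and $\rho(y)=0$. Hence $\rho(x)\le\|x-y\|$.

(b) Differentiating the eikonal equation gives $\nabla^2\eta\,\nabla\eta=\nabla\eta$. Along the maximal solution of $\dot x_u=\nabla\eta(x_u)$ with $x_0=x$, the vector $g_u=\nabla\eta(x_u)$ thus satisfies $\dot g_u=g_u$. Hence
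$$\nabla\eta(x_u)=e^u\nabla\eta(x),\qquad x_u=x+(e^u-1)\nabla\eta(x).$$
The solution continues, in both time directions, as long as this point stays in $\mathbb U$. Taking $e^u=1+s$ proves the claim for $s>-1$. Continuity gives $s=-1$.

(c) Write $v=\nabla^2\eta(y)w$ and put $x=y+\sigma w$. Since $\nabla\eta(y)=0$, we have $\nabla\eta(x)/\sigma\to v$ as $\sigma\downarrow0$. For small $\sigma$, both $x$ and $x+\nabla\eta(x)/\sigma$ lie in $B(y,\zeta/2)$, so (b) applies with $s=1/\sigma$. In the limit it reads $\nabla\eta(y+v)=v$. ∎

### B.2 Proof of Lemma 5

**Step 1: Voronoi cells are thin.** We claim that if $y$ is a nearest sample to $x\in\mathbb U$, then
$$\|P_{T_y}(x-y)\|\le3h. \tag{B.1}$$
Let $p=\pi(x)$. Since $\|x-p\|<\zeta/2$, expanding the square and using (R1) gives
$$\tfrac12\|q-p\|^2\le\|x-q\|^2-\|x-p\|^2\le\tfrac32\|q-p\|^2\qquad(q\in\mathcal M).$$
Some sample $q$ is within $h$ of $p$, and $\|x-y\|\le\|x-q\|$. Hence $\|y-p\|^2\le3h^2$, so $\|y-p\|\le2h$. As $P_{T_p}(x-p)=0$, (R3) gives
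$$\|P_{T_y}(x-y)\|\le\|(P_{T_y}-P_{T_p})(x-p)\|+\|p-y\|\le\frac{2h}{\zeta}\cdot\frac\zeta2+2h=3h.$$

**Step 2: the two discs are close.** Let $y\in Y$ and $v\in V_y$ with $\|v\|<\zeta/2$. By Lemma 4(c) and (a),
$$\|v\|=\rho(y+v)\le\operatorname{dist}(y+v,Y).$$
So $y$ is a nearest sample to $y+v$, and (B.1) gives $\|P_{T_y}v\|\le3h$. Thus $\|P_{T_y}P_{V_y}\|\le6h/\zeta$. By (Rank), $V_y$ and $T_y^\perp$ have the same dimension, so (1) yields
$$\|P_{V_y^\perp}P_{T_y^\perp}\|\le6h/\zeta. \tag{B.2}$$

**Step 3: the sign changes.** Let $x\in\mathbb U$ have nearest sample $y$. Put $n=P_{T_y^\perp}(x-y)$ and $v=P_{V_y}n$. Both have norm less than $\zeta/2$. By (B.1) and (B.2),
$$\|x-(y+n)\|\le3h,\qquad\|n-v\|\le3h.$$
By Lemma 4 and (R1),
$$\rho(y+n)\le\|n\|=d(y+n),\qquad\rho(y+v)=\|v\|\ge d(y+v).$$
Hence $\eta-\eta^\star=\frac12(\rho^2-d^2)$ vanishes somewhere on the segment from $y+n$ to $y+v$. This segment lies in $B(y,\zeta/2)$ and within $6h$ of $x$. ∎

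### B.3 Proof of Lemma 6

Polynomials of degree less than $\beta$ form a finite-dimensional space. By scaling, there is $A=A(D,\beta)\ge1$ such that every such polynomial $Q$ satisfies
$$\max_{B'}\|\nabla Q\|\le\frac Ar\max_{B'}|Q|$$
on every closed ball $B'$ of radius $r$. Take $K=4A$ and $r=K\ell$.

Any point of $B$ lies in a closed ball $B'\subset B$ of radius $r$. Let $Q$ be the Taylor polynomial of $f$ of degree $\beta-1$ at the center of $B'$. On $B'$,
$$|f-Q|\le\Lambda r^\beta,\qquad\|\nabla f-\nabla Q\|\le\Lambda r^{\beta-1}.$$
Each point of $B'$ lies in a closed ball of radius $\ell$ inside $B'$. It is therefore within $2\ell$ of a zero of $f$ in $B'$, where $|Q|\le\Lambda r^\beta$. Consequently $m=\max_{B'}|Q|$ satisfies
$$m\le\Lambda r^\beta+2\ell\,\frac{Am}r=\Lambda r^\beta+\frac m2.$$
So $m\le2\Lambda r^\beta$. On $B'$ this gives $|f|\le3\Lambda r^\beta$ and $\|\nabla f\|\le(2A+1)\Lambda r^{\beta-1}\le K\Lambda r^{\beta-1}$. ∎

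### B.4 From dense zeros to Theorem 3

**Step 1: the potentials.** Let $f=\eta-\eta^\star$. By Lemma 5, once $6Kh<\zeta/2$, Lemma 6 applies on each ball $B(y,\zeta/2)$, $y\in Y$, with $\ell=6h$ and $\Lambda=2L$. Thus, on all of $\mathbb U$,
$$|f|\le E:=CLh^\beta,\qquad\|\nabla f\|\le CLh^{\beta-1}.$$
Choose $h_0<\zeta/8$ small enough that also $\sqrt{2E}\le\zeta/8$.

**Step 2: the zero sets.** Let $\widehat{\mathcal M}=\{x\in\mathbb U:\nabla\eta(x)=0\}$, and take $x\in\mathcal M\cup\widehat{\mathcal M}$. One of $d(x)$ and $\rho(x)$ is zero; call the other $b$. Then $b\le\sqrt{2E}\le\zeta/8$. Since $h<\zeta/8$, the closed ball of radius $\zeta/4$ about $x$ lies in $\mathbb U$.

If $b>0$, move from $x$ a distance $\zeta/4$ along the gradient of the potential that is positive at $x$. Lemma 4(b) and (a) apply to both potentials. At the endpoint, one of $d,\rho$ therefore equals $b+\zeta/4$ and the other is at most $\zeta/4$. Hence
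$$2E\ge(b+\zeta/4)^2-(\zeta/4)^2\ge b\zeta/2,$$
so $b\le4E/\zeta$.

If $x\in\widehat{\mathcal M}$, then $\operatorname{dist}(x,\mathcal M)=b$. If $x\in\mathcal M$, then $x-\nabla\eta(x)$ is at distance $b$ from $x$, and it lies in $\widehat{\mathcal M}$ by Lemma 4(b) with $s=-1$. Therefore $d_{\mathcal H}(\widehat{\mathcal M},\mathcal M)\le4E/\zeta$. ∎

## C Coverage of the population surrogate

### C.1 Proof of Lemma 7

Set $t=t_0e^{-2u}$ and $x_u=X_t$, for $0\le u\le S:=\frac12\log(t_0/\tau)$. While $x_u\in\mathcal T_{\zeta/4}$, the ODE and (3) give
$$\dot x_u=t\,\hat s(x_u,t)=-(x_u-\pi(x_u))+e_u,\qquad\|e_u\|\le\varepsilon.$$

**Normal drift.** This estimate follows SHH. By (R2), $\frac{d}{du}d(x_u)\le-d(x_u)+\varepsilon$ almost everywhere; at zeros of $d(x_u)$ the derivative is zero wherever it exists. Hence
$$d(x_u)\le e^{-u}d(x_0)+(1-e^{-u})\varepsilon<\zeta/4.$$
The trajectory therefore never leaves the tube, and $u=S$ gives the first bound.

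**Tangential drift.** By (R1), $\pi$ is constant on normal discs, so $D\pi(x)(x-\pi(x))=0$. The curve $\pi(x_u)$ in $\mathcal M$ thus has velocity $D\pi(x_u)e_u$, of norm at most $2\varepsilon$ by (R2). Its length is at most $2\varepsilon S=\varepsilon\log(t_0/\tau)$. ∎

### C.2 Proof of Theorem 9

Fix $y\in\mathcal M$ and let
$$G=\{x\in\mathcal T_{\zeta/4}:\pi(x)\in B^{\mathcal M}_{\delta/2}(y)\}.$$
By Lemma 7, $\Phi(G)\subset B^{\mathcal M}_{\delta,\alpha}(y)$. Every point of $G$ is within $\Delta+\zeta$ of every point of $\mathcal M$. Hence
$$\hat\mu\big(B^{\mathcal M}_{\delta,\alpha}(y)\big)\ge\mu_{t_0}(G)\ge(2\pi t_0)^{-D/2}e^{-(\Delta+\zeta)^2/(2t_0)}\operatorname{Leb}(G).$$

The fibers of $\pi$ in $G$ are $(D-k)$-discs of radius $\zeta/4$, and the $k$-dimensional Jacobian $J\pi$ is at most $2^k$. The coarea formula gives
$$2^k\operatorname{Leb}(G)\ge\int_GJ\pi=\omega_{D-k}(\zeta/4)^{D-k}\operatorname{vol}B^{\mathcal M}_{\delta/2}(y).$$
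Finally, by (2),
$$\operatorname{vol}B^{\mathcal M}_{\delta/2}(y)\ge\frac{c_1}{2^kc_2}\operatorname{vol}B^{\mathcal M}_\delta(y)\ge\frac{c_1}{2^kc_2\,p_{\max}}\,\mu_{\rm data}\big(B^{\mathcal M}_\delta(y)\big).$$
These three bounds give the stated constant. ∎

### C.3 Proof of Theorem 10

Part (i) is Theorem 2. For (ii), put
$$h=4\left(\frac{(a+1)\log N}{c_1p_{\min}N}\right)^{1/k}.$$
Take a maximal subset of $\mathcal M$ whose pairwise geodesic distances exceed $h/2$. The geodesic balls of radius $h/4$ about its points are disjoint. For large $N$, each has $\mu_{\rm data}$-mass at least $(a+1)\log N/N$ by (2).

There are thus at most $N$ such balls, and each misses $Y$ with probability at most $N^{-a-1}$. With probability at least $1-N^{-a}$ they all meet $Y$. By maximality, $Y$ is then an $h$-net.

On this event, and for large $N$, we have $h\le h_0$ and $\mathcal T_{\zeta/4}\subset\mathbb U$. Theorem 3 applies to every $\eta_t$ at once. It gives the Hausdorff bound, and (3) with $\varepsilon=CLh^{\beta-1}$. Theorem 9 with $\tau=t_0\varepsilon^3$ then gives coverage for all
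$$\alpha,\delta\ge\delta_N:=6\varepsilon\log(1/\varepsilon)=\tilde O\big(N^{-(\beta-1)/k}\big).\qquad∎$$
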